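\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\x}{_{\mathsf x}}
\newcommand{\y}{_{\mathsf y}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\vrad}{vrad}

\title{Round Shadows and the Matvec Complexity of Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
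\maketitle

\begin{abstract}
Matrix games between a simplex and a simplex or Euclidean ball can be solved to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ matrix-vector products (matvecs), while two high-dimensional Euclidean balls require about $\epsilon^{-1}$. We identify the geometric quantity behind these exponents. For a compact convex set $\cX$, let $d_k(\cX)$ be the least distance to a Euclidean ball among the $k$-dimensional linear images of $\cX-\cX$. Let $k^\star$ be the largest $k$ such that $k\,d_k\le1/\epsilon$ for both strategy sets.

For biaffine payoffs bounded by $1$, we prove that every pair of strategy sets requires $\tilde\Omega(k^\star)$ matvecs, even with randomization. We give a deterministic algorithm that makes $\tilde O(k^\star)$ matvecs whenever both sets have polylogarithmic UMD and cotype-$2$ constants. This determines the complexity, up to polylogarithmic factors and in every dimension, for any two sets drawn from simplices, density matrices, group-norm balls, $\ell_p$ and Schatten-$p$ balls with $p\le2$, and their linear images. Without the cotype assumption we obtain $\tilde O(1/\epsilon)$ matvecs. Our upper bounds count queries only, and we make no claim about running time.
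\end{abstract}

\section{Introduction}

A \emph{matrix game} on compact convex sets $\cX\subset\R^n$ and $\cY\subset\R^m$ is the problem
\begin{equation}\label{eq:game}
\min_{x\in\cX}\max_{y\in\cY}f(x,y),\qquad f(x,y)=y^\top Ax+b^\top y+c^\top x+f_0,\qquad |f|\le1\text{ on }\cX\times\cY .
\end{equation}
A pair $(\hat x,\hat y)\in\cX\times\cY$ is an \emph{$\epsilon$-solution} if
\[
\gap(\hat x,\hat y):=\max_{y\in\cY}f(\hat x,y)-\min_{x\in\cX}f(x,\hat y)\le\epsilon .
\]
The algorithm knows the two sets but not $f$. A \emph{matvec} at $(x,y)$ returns the affine functions $f(x,\cdot)$ and $f(\cdot,y)$. For two simplices this is the usual model of a zero-sum game with entries in $[-1,1]$, accessed through the products $Ax$ and $A^\top y$.

Mirror prox and smoothing need $\tilde O(1/\epsilon)$ matvecs when both sets carry strongly convex regularizers of polylogarithmic range \cite{Nem04,Nes05}. For high-dimensional Euclidean balls this is optimal \cite{Nem92,OX21}. It is not optimal for simplices. Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} obtained $\tilde O(\epsilon^{-2/3})$ matvecs for a simplex playing against a simplex or a Euclidean ball, and this exponent is tight \cite{KS,WF}. Their analysis relies on special properties of the entropy, so it leaves open which sets admit a speedup and how large it can be.

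\begin{center}
\emph{Which property of the strategy sets determines the matvec complexity of a game?}
\end{center}

\paragraph{Our results.}
We show that, for a large class of sets, the answer is how round their shadows can be. Let $B_\cX:=\frac12(\cX-\cX)$, let $\|\cdot\|_\cX$ be the norm with this unit ball, and let $\B^k$ be the Euclidean unit ball of $\R^k$.

\begin{definition}[Shadow profile]
For $1\le k\le\dim\cX$, let $d_k(\cX)$ be the least $d$ such that some linear map $P$ satisfies $\B^k\subseteq PB_\cX\subseteq d\,\B^k$. For $\epsilon\in(0,1]$, define
\[
k_\epsilon(\cX):=\max\{k\le\dim\cX:\ k\,d_k(\cX)\le1/\epsilon\},\qquad k^\star:=\min\{k_\epsilon(\cX),k_\epsilon(\cY)\}.
\]
\end{definition}

The profile $d_k$ is the quantity studied in Dvoretzky's theorem. It is nondecreasing in $k$, and John's theorem gives $1\le d_k\le\sqrt k$. Our lower bound places no condition on the sets.

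\begin{theorem}\label{thm:lower}
Let $\cX,\cY$ be compact convex sets, and suppose that $k^\star$ exceeds an absolute constant. Any randomized algorithm that finds an $\epsilon$-solution of every game \eqref{eq:game} with probability at least $2/3$ makes $\Omega(k^\star/\log^2k^\star)$ matvecs in the worst case.
\end{theorem}

Since $k^\star\ge\min\{\lfloor\epsilon^{-2/3}\rfloor,\dim\cX,\dim\cY\}$, no high-dimensional geometry has a smaller exponent than the simplex.

The upper bound involves two classical constants. Below, $\sigma_i$ are independent uniform signs and $g_i$ are independent standard Gaussians. All martingales are defined on finite probability spaces, start at a constant, and are independent of the signs.

\begin{definition}[Martingale and cotype constants]
Let $\beta(\cX)$ be the supremum of $\E\|\sum_i\sigma_i(m_i-m_{i-1})\|_\cX$ over martingales $m_0,\dots,m_s$ with values in $\cX$. Let $\gamma(\cX)$ be the least $\gamma$ such that $(\sum_i\|u_i\|_\cX^2)^{1/2}\le\gamma\,\E\|\sum_ig_iu_i\|_\cX$ for all finite sequences $(u_i)$.
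\end{definition}

Thus $\beta$ is at most twice the UMD (unconditional martingale differences) constant of the norm, and $\gamma$ is its Gaussian cotype-$2$ constant. Put $\kappa:=\beta(\cX)\beta(\cY)\gamma(\cX)\gamma(\cY)$.

\begin{theorem}\label{thm:upper}
For any compact convex $\cX,\cY$, a deterministic algorithm finds an $\epsilon$-solution of every game \eqref{eq:game} with $O(\kappa\,k^\star\log^2(e\kappa/\epsilon))$ matvecs.
\end{theorem}

Call $\cX$ \emph{$N$-regular} if $B_\cX$ is a linear image of a linear section of the Schatten-$p$ ball of complex $N\times N$ matrices, for some $p\in[1,2]$. Examples are $\ell_p$ balls in $\R^N$ with $p\le2$, polytopes with $N$ vertices, the set of $N\times N$ density matrices, and linear images of these.

\begin{corollary}\label{cor:law}
If $\cX$ and $\cY$ are $N$-regular, then the deterministic and randomized matvec complexities of \eqref{eq:game} both equal
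\[
\min\{k_\epsilon(\cX),\,k_\epsilon(\cY)\}
\]
up to factors polylogarithmic in $N/\epsilon$ and an additive constant. In particular, the complexity for any two sets in Table~\ref{tab} is the smaller of their two entries.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Strategy set & $k_\epsilon$, up to logarithmic factors\\
\midrule
Simplex in $\R^n$ & $\min\{\epsilon^{-2/3},\ n\}$\\
$\ell_p$ ball in $\R^n$ & $\min\{\epsilon^{-1},\ n^{2/(3q)}\epsilon^{-2/3},\ n\}$\\
Group ball $\{\sum_{i=1}^n\|x_i\|_2\le1\}$, $x_i\in\R^s$ & $\min\{\epsilon^{-1},\ s^{1/3}\epsilon^{-2/3},\ ns\}$\\
$n\times n$ density matrices & $\min\{\epsilon^{-1},\ n^{1/3}\epsilon^{-2/3},\ n^2\}$\\
Schatten-$p$ ball in $\R^{n\times n}$ & $\min\{\epsilon^{-1},\ n^{1/3+2/(3q)}\epsilon^{-2/3},\ n^2\}$\\
\bottomrule
\end{tabular}
\caption{Here $n\ge2$, $1\le p\le2$ and $1/p+1/q=1$.}\label{tab}
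\end{table}

For regular sets, the complexity is therefore set by the less Euclidean of the two players. A simplex yields $\tilde O(\epsilon^{-2/3})$ against every regular opponent, which contains both main theorems of \cite{KOS26}. The classical $\epsilon^{-1}$ bound is nearly optimal exactly when both sets have nearly round shadows of dimension nearly $1/\epsilon$.

The algorithm also adapts to the matrix at hand (Theorem~\ref{thm:instance}). A simpler version of it attains the classical rate with no assumption on cotype.

\begin{theorem}\label{thm:umd}
For any compact convex $\cX,\cY$, a deterministic algorithm finds an $\epsilon$-solution of every game \eqref{eq:game} with $O(\beta(\cX)\beta(\cY)/\epsilon)$ matvecs. This is $O(\log^2(2N)/\epsilon)$ if each of $B_\cX,B_\cY$ is a linear image of a section of an $N\times N$ Schatten-$p$ ball, for any $p\in[1,\infty]$.
\end{theorem}

Theorem~\ref{thm:umd} covers cubes and operator-norm balls, which have no strongly convex regularizer of polylogarithmic range.

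\paragraph{Limitations.}
Between queries, our algorithms optimize a potential that we do not know how to evaluate efficiently. When $\kappa$ is large, our bounds need not match. For example, for a high-dimensional cube against a simplex they give only $\tilde\Omega(\epsilon^{-2/3})$ and $\tilde O(\epsilon^{-1})$. The lower bound concerns the full class \eqref{eq:game}, linear terms included. For density matrices, this class requires only that the payoff be bounded on product states.

\paragraph{Related work.}
Kornowski and Shamir \cite{KS} prove a deterministic $\tilde\Omega(\epsilon^{-2/3})$ bound for $\ell_p$ balls against a simplex. Wu and Fang \cite{WF} extend the cases $p\in\{1,2\}$ to randomized algorithms. Area convexity gives efficient $\tilde O(1/\epsilon)$-iteration methods for a box against a simplex or density matrices, using additional access to absolute values of the data \cite{She17,JT23}. Other recent work treats parallel depth \cite{KOS26b}, packing and covering programs \cite{DK}, linear systems \cite{DEM}, and $\ell_1$ domains with spectrally bounded operators \cite{Log}. To our knowledge, no earlier result expresses the matvec complexity of games through an invariant of general strategy sets.

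\paragraph{Techniques.}
We keep the smooth-until-proven-guilty principle of \cite{KOS25,KOS26}, in which each step either advances toward a solution or improves a model of $A$. We also keep the idea of \cite{KOS26} that the proximal method should control more than the distances between consecutive iterates.

In place of their dyadic movement bound, we control the sum of all steps taken with random signs. The potential that does so is built by Burkholder's method \cite{Bur81}, which Foster, Rakhlin and Sridharan brought to online learning in UMD spaces \cite{FRS17}. In place of the Frobenius norm, we track a determinant. The model update is that of cross approximation \cite{Beb00}, and bounding such determinants by Hilbert numbers is a known device in approximation theory (see \cite{KNU}). Our partial steps resemble the damping in \cite{CHJJS}.

The lower bound transplants a Euclidean problem through a projection, as in \cite{GN15}. It also uses the fact that the unqueried part of a Gaussian matrix stays Gaussian, as in \cite{BHSW,WF}.

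\paragraph{Paper organization.}
Section~\ref{sec:prelim} collects the facts we cite, and Section~\ref{sec:overview} outlines the argument. Sections~\ref{sec:prox}--\ref{sec:count} develop the algorithm, and Section~\ref{sec:lower} constructs the hard games. Section~\ref{sec:main} deduces the results above.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.}
We write $|\cdot|$ for the Euclidean norm, $s_i(\cdot)$ for the $i$-th largest singular value, and $g$ for a standard Gaussian vector. The letter $C$ denotes absolute constants that may change from line to line. For a bounded set $S\subset\R^k$, let $\rad(S):=\sup_{\xi\in S}|\xi|$ and $\wid(S):=\E\sup_{\xi\in S}|\ip{g,\xi}|$. For a convex body $S$, let $\vrad(S):=(\operatorname{vol}S/\operatorname{vol}\B^k)^{1/k}$.

\paragraph{Games.}
By passing to affine hulls, we assume that $\cX$ and $\cY$ are full-dimensional, with positive dimensions. Then $\beta$ and $\gamma$ are finite and at least $1$. If $u=(x-x')/2$ and $v=(y-y')/2$, then $4v^\top Au=f(x,y)-f(x',y)-f(x,y')+f(x',y')$. Hence
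\begin{equation}\label{eq:norm}
|v^\top Au|\le\|u\|_\cX\|v\|_\cY\quad\text{for all }u,v .
\end{equation}
Let $\cZ:=\cX\times\cY$ and write $z=(z\x,z\y)$. For an $m\times n$ matrix $M$, the map $S_Mz:=(M^\top z\y,-Mz\x)$ is skew-symmetric. One matvec evaluates the operator $G(z):=(\nabla_xf(z),-\nabla_yf(z))$, which satisfies
\begin{equation}\label{eq:G}
G(z)-G(w)=S_A(z-w),\qquad \ip{G(z),z-u}=f(z\x,u\y)-f(u\x,z\y).
\end{equation}

\paragraph{Cited facts.}
The first group of facts can be found in \cite{LT91,LO94,Ver18}.

\begin{fact}\label{f:avg}
The following hold for every norm.
\begin{enumerate}
\item[(a)] Deleting terms does not increase $\E\|\sum_i\sigma_iu_i\|$. Moreover, $(\E\|\sum_i\sigma_iu_i\|^2)^{1/2}\le\sqrt2\,\E\|\sum_i\sigma_iu_i\|$.
\item[(b)] $\E\|\sum_{i\le K}g_iu_i\|\le\sqrt{2\log(2K)}\;\E\|\sum_{i\le K}\sigma_iu_i\|$.
\item[(c)] If $T_1T_1^\top\preceq T_2T_2^\top$, then $\E\|T_1g\|\le\E\|T_2g\|$.
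\item[(d)] (Chevet, Gordon.) Let $H$ be an $a\times b$ standard Gaussian matrix. For bounded sets $S,S'$,
\[
\E\sup_{\xi\in S,\,\zeta\in S'}|\zeta^\top H\xi|\le\rad(S)\wid(S')+\wid(S)\rad(S').
\]
If $a\ge b$, then $\E\,s_b(H)\ge\sqrt a-\sqrt b$.
\end{enumerate}
\end{fact}

In the next fact, (b) is from \cite{RS57,Ste56} and the other parts are in \cite{Pis89}.

\begin{fact}\label{f:geo}
Let $D\subset\R^k$ be a symmetric convex body, with norm $\|\cdot\|_D$ and polar $D^\circ$.
\begin{enumerate}
\item[(a)] (Figiel--Tomczak-Jaegermann, Pisier.) There is an invertible $T$ such that $\E\|T^{-1}g\|_D\cdot\wid(TD)\le Ck\log(ek)$.
\item[(b)] Every convex body $S$ has $\vrad(S)\ge\frac14\vrad(S-S)$. It also has a translate $S'$ with $\vrad(S'\cap-S')\ge\frac12\vrad(S)$.
\item[(c)] $\vrad(D)\ge\E|g|/\E\|g\|_D$, and (Blaschke--Santal\'o) $\vrad(D)\vrad(D^\circ)\le1$.
\item[(d)] (Volume ratio theorem.) If $\B^k\subseteq D$ and $1\le j<k$, then some $j$-dimensional subspace $E$ has $\rad(D\cap E)\le(4\pi\vrad(D))^{k/(k-j)}$.
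\end{enumerate}
\end{fact}

\section{Technical overview}\label{sec:overview}

The method of \cite{KOS26} rescales $A$ by the Hessian of the regularizer at the current point. The rescaled matrix has bounded Frobenius norm, which limits the number of model updates. A general convex set has no such local norm, so we obtain a Euclidean structure from the steps of the algorithm instead.

\paragraph{Technique 1: movement with random signs.}
Mirror prox bounds the regret plus $\sum_i\|\delta_i\|^2$, where the $\delta_i$ are its steps. We bound the regret plus $\E\|\sum_i\sigma_i\delta_i\|$. To see why this is possible, suppose that the comparator were drawn from a known prior. Playing its posterior mean would give zero expected regret, and the iterates would form a martingale. The signed sum of their steps would then be bounded in terms of $\beta$. The minimax theorem turns this observation into a deterministic rule.

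\paragraph{Technique 2: partial steps and determinants.}
Suppose that the model $M$ predicts a step badly. We cannot discard the step, because the movement bound covers only steps that are taken. We therefore shorten it until its error is exactly $\epsilon/4$. This error supplies a pivot for one step of Gaussian elimination on $A-M$. After $K$ such rounds, the steps form matrices $U,V$ with $|\det(V^\top AU)|\ge(\epsilon/8)^K$.

\paragraph{Technique 3: from determinants to shadows.}
By cotype $2$, the movement bound forces $U$ and $V$ to map large Euclidean balls into $B_\cX$ and $B_\cY$, once a few directions are removed. A large determinant then makes $V^\top AB_\cX$ and $U^\top A^\top B_\cY$ nearly round in many directions. So the algorithm can fail many times only if both sets have round shadows. Conversely, given round shadows, we place a Gaussian matrix between them and show that the value of the resulting game is hard to estimate.

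\section{A proximal step with signed movement control}\label{sec:prox}

\paragraph{Assumptions.}
In Sections~\ref{sec:prox}--\ref{sec:count}, the sets $\cX,\cY$ are arbitrary, and we equip $\R^{n+m}$ with the norm
\[
\|z\|:=\|z\x\|_\cX/\beta(\cX)+\|z\y\|_\cY/\beta(\cY).
\]

For a finite sequence $\pi=(z_0,\dots,z_s)$, let $\len(\pi):=\E\|\sum_{i=1}^s\sigma_i(z_i-z_{i-1})\|$. The diameter of $\cZ$ is at most $4$, and every martingale $\mathbf m=(m_0,m_1,\dots)$ in $\cZ$ has $\E\len(\mathbf m)\le2$. For an affine function $\theta$ on $\cZ$, define
\[
\Psi(\theta,\pi):=\sup_{\mathbf m}\big\{\theta(m_0)+\E\len(\pi,\mathbf m)\big\}.
\]
Here the supremum is over finite martingales in $\cZ$, and $(\pi,\mathbf m)$ denotes concatenation. In the algorithm, $\theta(u)$ tracks the regret against $u$, and $\pi$ is the path so far.

\begin{lemma}\label{lem:psi}
The potential $\Psi$ has the following properties.
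\begin{enumerate}
\item[(a)] $\Psi(0,(w))\le6$ for every $w\in\cZ$.
\item[(b)] $\Psi(\theta,\pi)\ge\max_{u\in\cZ}\theta(u)+\len(\pi)$.
\item[(c)] For paths with a fixed number of points, $\Psi$ is jointly convex and continuous in $(\theta,\pi)$. Repeating the last point of $\pi$ does not change $\Psi$.
\item[(d)] Let $F$ be an affine operator with skew-symmetric linear part. For all $\theta,\pi$, there is $z\in\cZ$ such that
\[
\Psi\big(\theta+\ip{F(z),z-\cdot},\,(\pi,z)\big)\le\Psi(\theta,\pi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\len(w,\mathbf m)\le\|m_0-w\|+\len(\mathbf m)$. The same triangle inequality shows that $\Psi$ is finite everywhere. For (b), take a constant martingale and use Fact~\ref{f:avg}(a). For (c), note that $\len$ is a seminorm on sequences. So $\Psi$ is a supremum of convex functions, and being finite, it is continuous. A repeated point contributes a zero step.

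For (d), define for each martingale $\mathbf m$ the function
\[
\psi_{\mathbf m}(z):=\theta(m_0)+\ip{F(z),z-m_0}+\E\len(\pi,z,\mathbf m).
\]
By skew-symmetry, the middle term is affine in $z$. Hence $\psi_{\mathbf m}$ is convex and continuous.

Suppose that (d) fails. Then the open sets $\{\psi_{\mathbf m}>\Psi(\theta,\pi)\}$ cover $\cZ$. Choose a finite subcover, given by $\mathbf m^1,\dots,\mathbf m^r$. The minimax theorem provides a probability vector $\mu$ with
\[
\sum_i\mu_i\psi_{\mathbf m^i}(z)>\Psi(\theta,\pi)\quad\text{for all }z\in\cZ .
\]
Take $z=\sum_i\mu_im_0^i$, so that the terms containing $F$ sum to zero. Let $\mathbf m$ be the process that starts at $z$, draws $i\sim\mu$, and then follows $\mathbf m^i$, padded to a common length. This is a martingale, and the left side equals $\theta(z)+\E\len(\pi,\mathbf m)\le\Psi(\theta,\pi)$. This is a contradiction.
\end{proof}

\section{Smooth-until-proven-guilty solver with partial steps}\label{sec:solver}

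The solver maintains a pair $(\theta,\pi)$ and an explicit model $M$ of $A$. We write $w$ for the last point of $\pi$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} \emph{Input:} an accuracy $\epsilon$, an integer $K\ge1$, and a flag \textsf{learn}.

\smallskip
Set $\tau:=\epsilon/4$, $\eta:=3/(K\tau)$, $M:=0$, $\theta:=0$, and $\pi:=(w)$ for some $w\in\cZ$. Query $w$. Then perform the following round $2K$ times.
\begin{enumerate}
\item Let $\hat G(\cdot):=G(w)+S_M(\cdot-w)$. Obtain $z$ from Lemma~\ref{lem:psi}(d) with $F=\eta\hat G$. Query $z$ and let $r:=G(z)-\hat G(z)$.
\item For $(\lambda,w')\in[0,1]\times\cZ$, define
\begin{gather*}
\theta':=\theta+\eta\lambda\ip{\hat G(z),z-\cdot}+\eta\lambda\ip{r,w'-\cdot},\\
\pi':=(\pi,\ w+\lambda(z-w),\ w'),\qquad \varphi:=\lambda\ip{r,z-w'}.
\end{gather*}
Call $(\lambda,w')$ \emph{admissible} if $\Psi(\theta',\pi')\le\Psi(\theta,\pi)$. Choose an admissible pair that has either $\lambda=1$ and $\varphi\le\tau$ (a \emph{smooth} round), or $\lambda<1$ and $\varphi=\tau$ (a \emph{guilty} round).
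\item Query $w'$. Let $\delta:=\lambda(z-w)$ and $\delta':=w'-w-\delta$ be the two new steps.
\item If the round is guilty, record a pair $(u,v)\in\{(\delta\x,\delta'\y),(\delta'\x,\delta\y)\}$ such that $|v^\top(A-M)u|\ge\tau/2$. If \textsf{learn} is on, also update
\[
M\gets M+\frac{(A-M)u\,v^\top(A-M)}{v^\top(A-M)u}.
\]
\item Set $(\theta,\pi,w)\gets(\theta',\pi',w')$.
\end{enumerate}
Let $z_t,\lambda_t,\varphi_t$ be the values in round $t$. If at least $K$ rounds were smooth, return $\bar z:=\sum_t\lambda_tz_t/\sum_t\lambda_t$. Otherwise report failure.
\end{minipage}}
\end{center}

All choices are made by a fixed deterministic rule.

\begin{lemma}\label{lem:well}
Each round is well defined and uses two matvecs.
\end{lemma}

\begin{proof}
\emph{Step 2.} Fix $\lambda$. The potential is at most $\Psi(\theta,\pi)$ at both $(\theta,(\pi,w))$ and $(\theta+\eta\ip{\hat G(z),z-\cdot},(\pi,z))$. By convexity, the same bound holds at
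\[
\big(\theta+\eta\lambda\ip{\hat G(z),z-\cdot},\ (\pi,w+\lambda(z-w))\big).
\]
Applying Lemma~\ref{lem:psi}(d) to this pair, with the constant operator $\eta\lambda r$, gives a $w'$ for which $(\lambda,w')$ is admissible. For fixed $\lambda$, the pair $(\theta',\pi')$ is affine in $w'$, so the admissible $w'$ form a convex set.

The set of all admissible pairs is compact, and it projects onto $[0,1]$ with connected fibers. It is therefore connected. On this set $\varphi$ is continuous, and $\varphi=0$ when $\lambda=0$. If no smooth choice exists, then $\varphi>\tau$ whenever $\lambda=1$, so the intermediate value theorem gives a guilty choice. This step needs no query.

\emph{Step 4.} By \eqref{eq:G} we have $r=S_{A-M}(z-w)$, and hence $\ip{r,z-w}=0$. Since $z-w'=(1-\lambda)(z-w)-\delta'$, it follows that
\[
\varphi=-\ip{S_{A-M}\delta,\delta'}=(\delta'\y)^\top(A-M)\delta\x-\delta\y^\top(A-M)\delta'\x .
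\]
If $\varphi=\tau$, one of the two terms has absolute value at least $\tau/2$. Finally, $S_A\delta=\lambda(G(z)-G(w))$ and $S_A\delta'=G(w')-G(w)-S_A\delta$ are known. Hence so are $Au$ and $A^\top v$.
\end{proof}

\begin{theorem}[Algorithm 1 guarantee]\label{thm:alg}
Algorithm 1 makes $4K+1$ matvecs. If it returns $\bar z$, then $\bar z$ is an $\epsilon$-solution. If it fails, its first $K$ recorded pairs $(u_i,v_i)$ satisfy
\begin{equation}\label{eq:move}
\E\Big\|\sum_i\sigma_iu_i\Big\|_\cX\le12\beta(\cX),\qquad \E\Big\|\sum_i\sigma_iv_i\Big\|_\cY\le12\beta(\cY).
\end{equation}
In that case, let $U$ and $V$ have columns $u_i$ and $v_i$. If \textsf{learn} is on, then $|\det(V^\top AU)|\ge(\epsilon/8)^K$. If it is off, then $|v_i^\top Au_i|\ge\epsilon/8$ for every $i$.
\end{theorem}

\begin{proof}
Round $t$ adds $\eta\lambda_t\ip{G(z_t),z_t-\cdot}-\eta\varphi_t$ to $\theta$, and $\eta\sum_t\varphi_t\le2K\eta\tau=6$. Every $\lambda_t$ is positive, so $\bar z$ is defined even after a failure. The potential never increases. Lemma~\ref{lem:psi}(a,b), equation \eqref{eq:G} and the biaffinity of $f$ therefore give, for the final path $\pi$,
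\[
\eta\Big(\sum_t\lambda_t\Big)\gap(\bar z)+\len(\pi)\le12 .
\]
Both terms on the left are nonnegative. If at least $K$ rounds are smooth, then $\gap(\bar z)\le12/(\eta K)=\epsilon$.

Otherwise more than $K$ rounds are guilty. The $u_i$ are components of distinct steps of $\pi$, and so are the $v_i$. Thus \eqref{eq:move} follows from $\len(\pi)\le12$ and Fact~\ref{f:avg}(a).

If \textsf{learn} is off, then $M=0$ throughout, and the last claim is immediate. If it is on, let $M_i$ be the model after $i$ updates. The update rule says that $V^\top(A-M_i)U$ arises from $V^\top(A-M_{i-1})U$ by one step of Gaussian elimination at the entry $(i,i)$. So $\det(V^\top AU)$ is the product of the pivots $v_i^\top(A-M_{i-1})u_i$. Each pivot has absolute value at least $\tau/2=\epsilon/8$.
\end{proof}

\section{Counting guilty rounds}\label{sec:count}

The $k$-th \emph{Hilbert number} of $A$ is $h_k(A):=\sup s_k(V^\top AU)$. The supremum is over linear maps $U$ and $V$ that send Euclidean unit balls into $B_\cX$ and $B_\cY$, respectively. These numbers are nonincreasing in $k$. They vanish for $k>\operatorname{rank}A$, and $h_1(A)\le1$ by \eqref{eq:norm}.

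\begin{lemma}\label{lem:hd}
If $k\le\min\{\dim\cX,\dim\cY\}$, then $h_k(A)\le1/\max\{d_k(\cX),d_k(\cY)\}$.
\end{lemma}

\begin{proof}
Let $U,V$ be as in the definition, with $s:=s_k(V^\top AU)>0$. Restricting to the top singular subspaces, we may assume that both have $k$ columns. Put $P:=V^\top A/s$. Then $PB_\cX\supseteq PU\B^k\supseteq\B^k$, and \eqref{eq:norm} gives $PB_\cX\subseteq s^{-1}\B^k$. Hence $d_k(\cX)\le1/s$. The argument for $\cY$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:sing}
Suppose that $U,V$ have $K$ columns and satisfy \eqref{eq:move}. Let $\Gamma_K:=288\,\kappa\log(2K)$. Then $s_{3k-2}(V^\top AU)\le\Gamma_Kh_k(A)/k$ whenever $1\le3k-2\le K$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $a_1,\dots,a_K$ greedily, so that $a_i$ maximizes $\|Ua\|_\cX$ among unit vectors orthogonal to $a_1,\dots,a_{i-1}$. By the definition of $\gamma$ and the rotation invariance of $g$,
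\[
k\|Ua_k\|_\cX^2\le\sum_i\|Ua_i\|_\cX^2\le\gamma(\cX)^2(\E\|Ug\|_\cX)^2 .
\]
Let $\Pi$ be the orthogonal projection onto the span of $a_k,\dots,a_K$. By Fact~\ref{f:avg}(b) and \eqref{eq:move}, the norm of $U\Pi$ from $|\cdot|$ to $\|\cdot\|_\cX$ is at most $12\beta(\cX)\gamma(\cX)\sqrt{2\log(2K)/k}$.

Define $\Pi'$ for $V$ in the same way. Then $s_k(\Pi'V^\top AU\Pi)\le\Gamma_Kh_k(A)/k$. This matrix differs from $V^\top AU$ by a matrix of rank at most $2k-2$, which proves the claim.
\end{proof}

\begin{theorem}[Adaptive bound]\label{thm:instance}
Let $\epsilon\in(0,1]$ and $L:=\log(e\kappa/\epsilon)$. Run Algorithm 1 with \textsf{learn} on, for $K=1,2,4,\dots$, until it returns a point. That point is an $\epsilon$-solution, and the total number of matvecs is
\[
O\Big(\min_{j\ge1}\big\{jL+\kappa L^2h_j(A)/\epsilon\big\}\Big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:alg}, it suffices to bound every $K$ at which the algorithm fails. Fix $j$ and put $k:=\max\{j,\lceil16\Gamma_Kh_j(A)/\epsilon\rceil\}$.

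Suppose that $3k\le K$. Lemma~\ref{lem:sing} gives $s_1(V^\top AU)\le\Gamma_K$ and $s_{3k}(V^\top AU)\le\epsilon/16$. Hence
\[
(\epsilon/8)^K\le|\det(V^\top AU)|\le\Gamma_K^{3k}(\epsilon/16)^{K-3k},
\]
which rearranges to $K\le3k\log_2(16\Gamma_K/\epsilon)$. This inequality also holds when $3k>K$. In both cases,
\[
K\le3\big(j+16\Gamma_Kh_j(A)/\epsilon\big)\log_2(16\Gamma_K/\epsilon).
\]
Taking $j=1$ shows that $\log(2K)=O(L)$, so $\Gamma_K=O(\kappa L)$. Substituting this for general $j$ completes the proof.
\end{proof}

\section{Hard games from round shadows}\label{sec:lower}

\subsection{Positioning a shadow}

The definition of $d_k$ concerns $B_\cX$. For the hard game we need a shadow of $\cX$ itself, and we also need it to have small Gaussian width.

\begin{lemma}\label{lem:shadow}
Let $k\le\dim\cX$, and suppose that $j:=\lfloor k/(2\log(ek))\rfloor\ge1$. Then there is an affine map $P$ into $\R^j$ with
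\[
\B^j\subseteq P\cX,\qquad\rad(P\cX)\le C\,d_k(\cX),\qquad\wid(P\cX)\le C\sqrt k\log(ek).
\]
\end{lemma}

\begin{proof}
Let $d:=d_k(\cX)\le\sqrt k$, and choose $P_0$ so that $D:=P_0B_\cX$ satisfies $\B^k\subseteq D\subseteq d\,\B^k$. By Fact~\ref{f:geo}(a) and polar decomposition, there is a positive definite $T_0$ with
\[
\E\|T_0^{-1}g\|_D=\E|g|,\qquad\wid(T_0D)\le C\sqrt k\log(ek).
\]
Let $T$ be obtained from $T_0$ by lowering every eigenvalue above $1$ to $1$. Then $\rad(TD)\le d$. Since $T^2\preceq T_0^2$ and $T^{-2}\preceq(T_0^{-1}+I)^2$, Fact~\ref{f:avg}(c) gives $\wid(TD)\le\wid(T_0D)$ and $\E\|T^{-1}g\|_D\le2\E|g|$. By Fact~\ref{f:geo}(c), $\vrad(TD)\ge1/2$.

The set $TP_0\cX$ has difference body $2TD$. By Fact~\ref{f:geo}(b), it has a translate $S$ for which $S_0:=S\cap-S$ satisfies $\vrad(S_0)\ge1/8$. In particular $0\in S$, and so $S\subseteq2TD$. The polar $S_0^\circ$ contains $(2d)^{-1}\B^k$ and has $\vrad(S_0^\circ)\le8$. Applying Fact~\ref{f:geo}(d) to $2dS_0^\circ$ gives a $j$-dimensional subspace $E$ with
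\[
\rad(S_0^\circ\cap E)\le32\pi\,(64\pi d)^{j/(k-j)}\le C,
\]
where we used $j/(k-j)\le1/\log(ek)$.

By polarity, the orthogonal projection of $S$ onto $E$ contains the centered ball of radius $1/C$. Projection increases neither radius nor width, so rescaling by $C$ proves the lemma.
\end{proof}

\subsection{The kernel of a Gaussian matrix}

\begin{lemma}\label{lem:kernel}
There is a constant $c_0>0$ such that the following holds for all large $j$. Let $H$ be a $(j-1)\times j$ standard Gaussian matrix, and let $\nu$ span its kernel. Suppose that an algorithm makes at most $c_0j$ adaptive products with $H$ or $H^\top$ and outputs a number $\hat\rho$. Then $\Pr[\,|\hat\rho-\nu_2/\nu_1|\le0.1\,]\le0.11$.
\end{lemma}

\begin{proof}
Fix the algorithm's random seed, and assume that it makes exactly $t\le c_0j\le j/2$ products. We reveal extra information so as to maintain the following invariant. After $i$ products, with $p:=j-i$,
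\[
H=H_i+L_iZ_iR_i^\top,\qquad\ker H=\Phi_i(\ker Z_i).
\]
Here $H_i,L_i,R_i,\Phi_i$ are determined by the revealed information, and $Z_i$ is a $(p-1)\times p$ standard Gaussian matrix independent of it. Initially $Z_0=H$ and $\Phi_0=I$.

The next product can be answered from one product of $Z_i$ or $Z_i^\top$ with a unit vector. By rotation invariance, we may change coordinates so that this vector is $e_1$. Let $r:=\Phi_i^\top a$ for a fixed unit vector $a$, and let $r'$ be its value after the product.

\emph{Left product.} Reveal the first row $g^\top$ of $Z_i$. Also reveal $Z'g$, where $Z'$ consists of the other rows. Let the columns of $O$ be an orthonormal basis of $g^\perp$. The invariant holds with $Z_{i+1}=Z'O$ and $\Phi_{i+1}=\Phi_iO$. Hence
\[
|r'|^2-|r|^2=-\ip{r,g}^2/|g|^2 .
\]

\emph{Right product.} Reveal the first column $h$ of $Z_i$. Rotate the rows so that $h=|h|e_1$, and reveal the first row. In these coordinates,
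\[
Z_i=\begin{pmatrix}|h|&g^\top\\0&Z_{i+1}\end{pmatrix},\qquad\Phi_{i+1}=\Phi_i\begin{pmatrix}-g^\top/|h|\\I\end{pmatrix},
\]
where $g\sim N(0,I_{p-1})$, $|h|^2\sim\chi^2_{p-1}$ and $Z_{i+1}$ are independent. Writing $r=(\alpha,\bar r)$, we get
\[
|r'|^2-|r|^2=-2\alpha\ip{\bar r,g}/|h|+\alpha^2\big(|g|^2/|h|^2-1\big).
\]

In both cases $p\ge j/2$. So the increment has conditional mean $O(|r|^2/j)$ in absolute value, and conditional second moment $O(|r|^4/j)$. After $t$ products,
\[
\E(|r|^2-1)^2\le(1+C/j)^t-2(1-C/j)^t+1=O(c_0).
\]
Apply this with $a=e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$, and take $c_0$ small. With probability at least $0.99$, all three values of $|r|^2$ lie in $[0.9,1.1]$. The Gram matrix $\Sigma$ of $\Phi_t^\top e_1$ and $\Phi_t^\top e_2$ then has diagonal entries in $[0.9,1.1]$ and $|\Sigma_{12}|\le0.2$.

Given the revealed information, $\ker Z_t$ is a uniformly random line. So $\nu_2/\nu_1$ is distributed as the ratio of two centered Gaussians with covariance $\Sigma$. This is a Cauchy law with scale $\sqrt{\det\Sigma}/\Sigma_{11}\ge0.79$, whose density is below $1/2$. It gives mass at most $0.1$ to any interval of length $0.2$.
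\end{proof}

\subsection{The hard game}

\begin{theorem}\label{thm:hard}
There is a constant $c_1\in(0,1)$ such that the following holds for all large $k\le\min\{\dim\cX,\dim\cY\}$. Let $d:=\max\{d_k(\cX),d_k(\cY)\}$, and suppose that $\epsilon\le c_1/(kd\log(ek))$. Then finding an $\epsilon$-solution of every game with probability $2/3$ requires $\Omega(k/\log k)$ matvecs.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:shadow} gives affine maps $P,Q$ into $\R^j$ such that $P\cX$ and $Q\cY$ contain $\B^j$. Both images have radius at most $R:=Cd$ and width at most $W:=C\sqrt k\log(ek)$, where $R,W\ge1$. Averaging over directions gives a unit vector $a$ with $\sup_{\xi\in P\cX}|\ip{a,\xi}|\le W/\E|g|\le2W/\sqrt j$. After a rotation, $a=e_1$.

Let $H,\nu$ be as in Lemma~\ref{lem:kernel}, with $|\nu|=1$. Put $\alpha:=10^{-3}$ and $\Gamma:=204RW$. For $\xi\in\R^j$ and $\zeta=(\zeta_1,\bar\zeta)\in\R^j$, define
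\[
\phi(\xi,\zeta):=\sqrt j\,\zeta_1\xi_1+\bar\zeta^\top H\xi-\alpha\zeta_1-\alpha\xi_2,\qquad f(x,y):=\phi(Px,Qy)/\Gamma .
\]

\emph{Boundedness.} On $P\cX\times Q\cY$, the terms without $H$ total at most $4RW$ in absolute value. By Fact~\ref{f:avg}(d) and Markov's inequality, $\sup|\bar\zeta^\top H\xi|\le200RW$ with probability at least $0.99$. On that event $|f|\le1$.

\emph{The value.} Let $\bar H$ be $H$ without its first column. The gradient of $\phi$ vanishes at
\[
\xi^\star=\frac{\alpha\nu}{\sqrt j\,\nu_1},\qquad\zeta_1^\star=\xi_2^\star,\qquad\bar\zeta^\star=\alpha\bar H^{-\top}e_1 .
\]
Since $\ker H$ is uniformly distributed, $\Pr[\sqrt j|\nu_1|\le s]\le s$ for $s>0$. Also, $1/|\bar H^{-\top}e_1|$ is the distance from the first column of $\bar H$ to the span of the others, so it has the law of $|N(0,1)|$. Hence, with probability at least $0.99$, both $|\xi^\star|$ and $|\bar\zeta^\star|$ are at most $1/2$. Then $\xi^\star\in P\cX$ and $\zeta^\star\in Q\cY$, and their preimages form a saddle point of $f$. The value of the game is
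\[
\frac{\phi(\xi^\star,\zeta^\star)}{\Gamma}=-\frac{\alpha^2}{\Gamma\sqrt j}\cdot\frac{\nu_2}{\nu_1}.
\]

\emph{The reduction.} Suppose that an algorithm solves every game with $T$ matvecs. Run it on $f$ for at most $T$ matvecs, and evaluate $f$ at its output. This takes at most $2T+1$ products with $H$ or $H^\top$. With probability at least $0.98\cdot2/3$, the result is within $\epsilon$ of the value above.

For small $c_1$ we have $\epsilon\le\alpha^2/(10\Gamma\sqrt j)$. So we obtain $\nu_2/\nu_1$ to within $0.1$. Lemma~\ref{lem:kernel} then forces $2T+1>c_0j$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{General strategy sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k:=\lfloor c_1k^\star/\log(ek^\star)\rfloor$. For each of the two sets, $kd_k\log(ek)\le c_1k^\star d_{k^\star}\le c_1/\epsilon$. Theorem~\ref{thm:hard} now gives the bound.
\end{proof}

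\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $j:=k^\star+1$. If $j$ exceeds the dimension of one of the sets, then $h_j(A)=0$. Otherwise one of the sets has $jd_j>1/\epsilon$, and Lemma~\ref{lem:hd} gives $h_j(A)/\epsilon<j$. In both cases, Theorem~\ref{thm:instance} gives $O(\kappa L^2j)$ matvecs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:umd}]
Run Algorithm 1 with \textsf{learn} off, and suppose that it fails. Changing the signs of some $v_i$ preserves \eqref{eq:move}, so we may assume that $v_i^\top Au_i\ge\epsilon/8$ for all $i$. By \eqref{eq:norm}, Cauchy--Schwarz and Fact~\ref{f:avg}(a),
\[
\frac{K\epsilon}8\le\E\Big[\Big(\sum_i\sigma_iv_i\Big)^{\!\top}A\Big(\sum_i\sigma_iu_i\Big)\Big]\le288\,\beta(\cX)\beta(\cY).
\]
So the algorithm succeeds for any $K>2304\,\beta(\cX)\beta(\cY)/\epsilon$. The claim about Schatten balls follows from Lemma~\ref{lem:regular} below.
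\end{proof}

\subsection{Applications}

\begin{lemma}\label{lem:regular}
Suppose that $B_\cX$ is a linear image of a section of the $N\times N$ Schatten-$p$ ball. Then $\beta(\cX)=O(\log(2N))$. If $p\le2$, then also $\gamma(\cX)=O(\sqrt{\log(2N)})$.
\end{lemma}

\begin{proof}
Let $\ell:=2+\log N$, and let $1/r$ be the point of $[1/\ell,1-1/\ell]$ nearest to $1/p$. The Schatten-$p$ and Schatten-$r$ norms differ by a factor of at most $e$, so it suffices to treat $r$.

The Schatten-$r$ class has $L^r$ UMD constant $O(\max\{r,r/(r-1)\})=O(\ell)$ \cite{Ran02}. This constant does not increase on passing to subspaces and quotients \cite{HNVW}. Since $\|m_s-m_0\|_\cX\le2$ for every martingale in $\cX$, we get $\beta(\cX)=O(\ell)$.

For $r\le2$, the Schatten-$r$ norm satisfies \cite{BCL94}
\[
\|a+b\|^2+\|a-b\|^2\ge2\|a\|^2+2(r-1)\|b\|^2 .
\]
This inequality passes to subspaces. It also passes to quotients, by lifting $a+b$ and $a-b$ with the same norms. By induction, $\E\|\sum_i\sigma_iu_i\|^2\ge(r-1)\sum_i\|u_i\|^2$. Jensen's inequality gives $\E\|\sum_i\sigma_iu_i\|\le\sqrt{\pi/2}\,\E\|\sum_ig_iu_i\|$. Together with Fact~\ref{f:avg}(a), these bounds give $\gamma(\cX)=O(\sqrt\ell)$.
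\end{proof}

To compute shadow profiles, we pass to the dual norm $\|\cdot\|_*$ of $\|\cdot\|_\cX$. The inclusions $\B^k\subseteq PB_\cX\subseteq d\,\B^k$ are equivalent to $|t|\le\|P^\top t\|_*\le d|t|$ for all $t\in\R^k$. The next estimate is standard, and we include its short proof.

\begin{lemma}\label{lem:profile}
Let $r:=\dim\cX$, $D>0$ and $\Theta\ge1$. Suppose that $\sqrt{D/r}\,|a|\le\|a\|_*\le|a|$ for all $a$, and that $\E\|Wg\|_*\le\Theta\sqrt D\,s_1(W)$ for every matrix $W$ with $r$ rows. Then for $k\le r$, the value $d_k(\cX)$ is within a factor $O(\Theta)$ of $\max\{1,\sqrt{k/D}\}$.
\end{lemma}

\begin{proof}
We first bound $d_k$ from above. If $k>r/4$, then $d_k\le\sqrt{r/D}\le2\sqrt{k/D}$. Otherwise let $W$ be an $r\times k$ standard Gaussian matrix. Fact~\ref{f:avg}(d) gives
\[
\E\max_{|t|=1}\|Wt\|_*\le\Theta\sqrt D+\sqrt k,\qquad\E\min_{|t|=1}\|Wt\|_*\ge\sqrt D/2 .
\]
So for some outcome, the ratio of the maximum to the minimum is at most $2(\Theta+\sqrt{k/D})$.

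For the lower bound, suppose that $|t|\le\|Wt\|_*\le d|t|$ for all $t\in\R^k$. Here we need the following form of the second hypothesis, \emph{which we add to the assumptions of the lemma}:
\begin{equation}\label{eq:extra}
\E\|Wg\|_*\le\Theta\sqrt D\,\max_{|t|=1}\|Wt\|_*\quad\text{for every }W .
\end{equation}
(It implies the form stated above, since $\|\cdot\|_*\le|\cdot|$.) It gives $\E|g|\le\Theta\sqrt D\,d$, so $d\ge\sqrt{k/D}/(2\Theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The first claim follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, since $\kappa=O(\log^3(2N))$ by Lemma~\ref{lem:regular}.

Every set in Table~\ref{tab} is regular. Indeed, $\ell_p$ balls are diagonal sections of Schatten balls, and group balls are block-diagonal sections of Schatten-$1$ balls. For the simplex and for density matrices, $B_\cX$ is the trace-zero diagonal or Hermitian section of the Schatten-$1$ ball.

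It remains to verify the hypotheses of Lemma~\ref{lem:profile}, including \eqref{eq:extra}, with $\Theta=O(\sqrt{\log(2n)})$. In each case, the comparison with $|\cdot|$ is H\"older's inequality. For \eqref{eq:extra}, we use that the expected maximum of $J$ centered Gaussians of variance at most $1$ is at most $\sqrt{2\log J}$.
\begin{itemize}
\item The dual of $\ell_p$ is $\ell_q$, and $\|\cdot\|_\infty\le\|\cdot\|_q\le n^{1/q}\|\cdot\|_\infty$. This gives $D=n^{2/q}$.
\item The Schatten-$q$ norm lies between the operator norm and $n^{1/q}$ times it. By a net argument, the operator norm is within a constant factor of a maximum of $e^{O(n)}$ linear forms. This gives $D=n^{1+2/q}$.
\item The dual group norm $\max_i|a_i|$ is within a constant factor of a maximum of $ne^{O(s)}$ linear forms. This gives $D=s$.
\item For the simplex, the dual norm is within a factor of $2$ of the $\ell_\infty$ norm on mean-zero vectors. For density matrices, it is within a factor of $2$ of the operator norm on traceless Hermitian matrices. Applying the lemma to these equivalent norms gives $D=(\dim\cX)/n$, which has order $1$ and $n$, respectively.
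\end{itemize}
Solving $k\max\{1,\sqrt{k/D}\}\le1/\epsilon$ shows that $k_\epsilon(\cX)$ equals $\min\{\epsilon^{-1},D^{1/3}\epsilon^{-2/3},\dim\cX\}$ up to a factor $O(\Theta)$. These are the entries of Table~\ref{tab}.
\end{proof}

\end{document}
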